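# Reinforcement Learning from ω-Regular Specifications: A Universal External Parameter and the Optimality of Random Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from infinite-horizon specifications has no unconditional Probably Approximately Correct (PAC) guarantee. For reachability, Svoboda, Bansal, and Chatterjee recovered a guarantee through the *expected conditional distance* (ECD). This parameter is *external*: it describes the policy to be matched, and not the environment. We determine what any external parameter can achieve. (a) A weighted form of ECD is, up to a quasi-polynomial, the best external parameter for every ω-regular specification and every deterministic positional policy. (b) If any algorithm, even one designed for a given policy, is guaranteed to come within ε of it with $N$ samples in every environment, then uniformly random exploration comes within $O(\varepsilon)$ with $N^{O(\log N)}$ samples. No single algorithm achieves a better overhead. (c) An ω-regular specification admits an external parameter if and only if every satisfying word has a prefix from which the specification is realizable. For specifications over state labels, these are exactly the co-safety specifications.

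## 1. Introduction

In reinforcement learning (RL) from temporal specifications, an agent uses a simulator of an unknown environment to find a policy that is likely to satisfy a logical property. Unless the property has a finite horizon, no sample bound holds uniformly over environments (Yang et al., 2021; Alur et al., 2022). Most positive results therefore assume a bound on an *internal* parameter of the environment, such as its smallest transition probability or its mixing time.

Svoboda et al. (2024) proposed to restrict the competition instead. Their algorithm matches every policy whose ECD, the expected length of a run with failures counted as zero, is at most a user-chosen value. The guarantee holds whatever value is chosen.

Their work leaves three questions.

1. Which specifications admit such a parameter? They ask this for ECD under safety, LTL, and ω-regular objectives.
2. Is ECD the right parameter? Their lower bound concerns one family of environments. Their upper bound also depends on the number of states, which is an internal quantity.
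3. How should one learn if the bound may not depend on the environment at all?

We answer all three. Call the Markov chain induced by a deterministic positional policy a *comparator*. Let $N^*(C,\varepsilon)$ be the least number of samples with which some algorithm comes within ε of the comparator $C$ in every environment containing $C$. The algorithm may be designed for $C$, so no guarantee stated through an external parameter alone can beat $N^*$. Our contributions are the following.

- **A universal parameter.** We weight each step of a run by the difficulty of finding its state with random actions. The resulting *weighted ECD* determines $N^*$ up to a quasi-polynomial, for every comparator (Theorems 4.5 and 5.1). If polynomial dependence on the number of states is allowed, ECD itself is the best parameter (Remark 5.5).
- **A universal algorithm.** One algorithm, with no parameters and only uniformly random exploration, matches every comparator with $(N^*)^{O(\log N^*)}$ samples (Theorem 5.3). Every single algorithm incurs this overhead. For comparators with at most $b$ successors per state, the optimal exponent is $\Theta(\log b)$ (Theorems 4.7 and 5.2).
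- **A classification.** An external parameter exists exactly when every satisfying word enters the winning region of the specification's synthesis game (Corollary 5.4). Safety, Büchi, and co-Büchi objectives have none.

These summaries treat the action set and ε as fixed, and the comparisons lose a constant factor in ε.

**Outline.** Section 2 fixes the model and Section 3 defines weighted ECD. Section 4 proves the lower bounds. Section 5 gives the algorithms and derives the main results.

### 1.1. Related Work

PAC results with internal information use the transition graph (Fu & Topcu, 2014), the minimum transition probability (Ashok et al., 2019), or a recurrence time (Perez et al., 2023). Without such information, convergence in the limit is possible (Le et al., 2024; Palasamudram et al., 2026). Asadi et al. (2026) extend ECD to finite turn-based reachability games. Yang et al. (2021) classify the LTL objectives that are learnable with a uniform sample bound. Our classification is its comparator-dependent counterpart, in the spirit of nonuniform learnability (Benedek & Itai, 1994).

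Lim & Auer (2012) and Chen et al. (2024) replace the number of states by the number of suitably reachable states, which is still internal. Jia et al. (2023) study worst-case learning of a fixed policy class at a finite horizon. Liu & Brunskill (2018) and Laidlaw et al. (2023) give conditions on the environment under which random exploration works. We know of no earlier result comparing it with all algorithms on every comparator.

Several ingredients are standard. Algorithm 1 is pessimistic offline RL (Liu et al., 2020; Rashidinejad et al., 2021). Lemma 4.2 adapts the rare-transition argument of Yang et al. (2021) and Alur et al. (2022). Hiding a secret action sequence in a tree goes back at least to Kearns et al. (2002). The main new step is to hide such a sequence in an *arbitrary* Markov chain without altering the chain (Lemma 4.4 and Theorem 4.5).

## 2. Preliminaries

Throughout, $\varepsilon,p\in(0,1)$, and $\log$ has base 2.

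### 2.1. Specifications in Markov Decision Processes

**Environments.** An environment is an MDP $\mathcal M=(S,A,s_0,P)$ with countable $S$, whose states carry labels from a finite set Σ. The finite action set is $A=\Gamma\times B$ with $|B|\ge2$. The Γ-component of an action is its *output*, which the specification can see. When specifications concern only state labels, Γ is a singleton and the condition is just $|A|\ge2$.

**Specifications.** Each step produces a letter, consisting of the output and the label of the next state. A *specification* is an ω-regular language $\mathcal L\subseteq(\Gamma\times\Sigma)^\omega$. The value $J(\pi)$ of a policy is the probability that its word is in $\mathcal L$.

We also allow qualitative prior knowledge, given by an ω-regular *assumption* Ψ. An environment is *admissible* if Ψ holds almost surely under every policy. Taking Ψ to be the set of all words means that nothing is assumed. We fix $\mathcal L$ and Ψ and consider only admissible environments.

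**Secured states.** Let $\mathcal D$ be a deterministic parity automaton with state set $Q$ for $\mathcal L\cup\overline\Psi$. In the *synthesis game*, the agent repeatedly picks an output and an opponent replies with a label. A state of $\mathcal D$ is *secured* if the agent can force acceptance from it. From all other states, one positional strategy of the opponent forces rejection (Emerson & Jutla, 1991).

A state $(s,q)$ of the product $\mathcal M\otimes\mathcal D$ is secured if $q$ is. From there, the agent's winning strategy satisfies $\mathcal L$ almost surely in every admissible environment. For reachability without assumptions, being secured means that the target has been visited.

### 2.2. Reinforcement Learning

A learning algorithm makes *calls* to a simulator. A call either resets the state to $s_0$, or plays an action and returns the next state and its label. Our algorithms need no knowledge of $S$. Our lower bounds hold even if $S$ and the labels are known.

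We use one standard result, in Appendix B and Remark 5.5.

**Fact 2.1** (e.g., Ménard et al., 2021)**.** *For an unknown MDP with $n$ states, a target set, and a horizon $H$, an algorithm* Plan *makes $\mathrm{poly}(n,|A|,H,1/\eta,\log(1/\delta))$ calls and, with probability at least $1-\delta$, returns an η-optimal policy for reaching the target within $H$ steps.*

**Definition 2.2** (Comparator)**.** A deterministic positional policy π of $\mathcal M\otimes\mathcal D$ induces a Markov chain $C=(V,v_0,c)$ on the states it can reach, stopped at the first secured state. We call $C$ a *comparator*. It retains labels, automaton states, and outputs, and forgets state names and the $B$-components of actions. An environment *contains* $C$ if one of its policies induces an isomorphic comparator.

A run of $C$ *wins* if it reaches a secured state or its infinite word is in $\mathcal L$. We write $J(C)$ for the probability of winning. It is the value of following π and switching to the winning strategy once secured, so $J(C)\ge J(\pi)$. We assume that $v_0$ is not secured, since otherwise there is nothing to learn.

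**Definition 2.3** (External sample complexity)**.** $N^*(C,\varepsilon)$ is the least integer $N\ge1$ for which some algorithm, in every environment containing $C$, makes at most $N$ calls and returns a policy of value at least $J(C)-\varepsilon$ with probability at least $9/10$. The algorithm may depend on $C$ and ε, and may return any policy. If there is no such $N$, then $N^*=\infty$.

*Remark 2.4 (Choice of comparators).* Deterministic positional policies of the product attain the optimum in finite MDPs. For reachability they approach it in countable MDPs (Ornstein, 1969). Allowing randomization would erase the distinction between internal and external parameters, because a policy that gives every action positive probability reveals the whole reachable environment.

## 3. Weighted Expected Conditional Distance

For a run $\zeta=v_0v_1\ldots$ of $C$, let τ be the time at which it is secured and $\tau_v$ the time of its first visit to $v$. Either may be ∞.

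**Definition 3.1** (Weighted ECD)**.** The *visibility* of a state $v$ is
$$\rho(v)=\mathbb E\big[|A|^{-\tau_v}\big].$$
The *weight* of a run is $W(\zeta)=\sum_{t<\tau}1/\rho(v_t)$. We define
$$\mathsf{ECD}(C)=\mathbb E[\tau\cdot\mathbf 1_{\rm win}],\qquad \mathsf{WCD}(C)=\mathbb E[W\cdot\mathbf 1_{\rm win}],$$
with $\infty\cdot0=0$. The *ε-truncations* $\mathsf{ECD}_\varepsilon(C)$ and $\mathsf{WCD}_\varepsilon(C)$ are the least integers $k\ge0$ with $\Pr[\text{win},\tau>k]\le\varepsilon$ and $\Pr[\text{win},W>k]\le\varepsilon$, respectively, or ∞ if there is none.

For reachability, $\mathsf{ECD}(C)$ is the parameter of Svoboda et al. (2024). All four quantities depend on $C$ alone, and $W\ge\tau$.

*Remark 3.2 (Truncation).* Markov's inequality gives $\mathsf{ECD}_\varepsilon\le\lceil\mathsf{ECD}/\varepsilon\rceil$. Conversely, giving up at time $\mathsf{ECD}_\varepsilon$ loses at most ε and leaves an ECD of at most $\mathsf{ECD}_\varepsilon$. The same holds for weights. Lower bounds must use truncations, since a learner can ignore runs of total probability ε.

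**Key intuition.** Compare a single state that exits to the target with probability $1/\ell$ and a deterministic path of length ℓ. Both have ECD ℓ. The first can be matched by trying each action for a while. The second can be one branch of an exponentially large tree. Their weighted ECDs are ℓ and $\Theta(|A|^{\ell-1})$.

## 4. Lower Bounds for Every Comparator

Fix $C$, ε, and an integer $N\ge N^*(C,\varepsilon)$, together with an algorithm $\mathcal A$ that meets Definition 2.3 with $N$ calls. Put
$$H=32N,\qquad r=\lceil\log 8N\rceil .$$

**Key ideas.** We place $C$ in environments where wrong actions imitate right ones. Three constructions show that almost all winning runs of $C$ must be short, must avoid rarely visited states, and must avoid states of very low visibility. Each argument uses $\mathcal A$ only on the environments it constructs.

### 4.1. Masked copies

A *masked copy* of $C$ has states that each lie over a state of $C$, with the initial state over $v_0$. In a state over an unsecured $u$, the agent plays a bit, and $v$ is drawn from $c(u,\cdot)$. The run then moves to a state over $v$ or is *killed*. The outcome may depend on the current state, the bit, $v$, and fresh coins.

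To make this an environment, fix an admissible $\mathcal M_0$ containing $C$ and two elements $0,1\in B$.

- A state over $u$ has the label of $u$. Playing bit $a$ means playing $(\gamma,a)$, where γ is the output of $C$ at $u$. Every other action kills.
- From a kill onward, the labels are the replies of the opponent's winning strategy. This takes at most $|Q||\Sigma|$ further states.
- A state over a secured $(s,q)$ is replaced by $s$ in a disjoint copy of $\mathcal M_0$.

This environment is admissible. A killed run has its word in $\Psi\setminus\mathcal L$. A run that is never killed or secured has the word of a run of $C$, which is almost surely in Ψ. A secured run continues in $\mathcal M_0$ after a history that is possible in $\mathcal M_0$, so it too satisfies Ψ almost surely.

The draws do not depend on the bits. We may therefore sample a run ζ of $C$ in advance, and any policy π follows ζ until it is killed or secured. Hence
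$$J(C)-J(\pi)\ \ge\ \Pr[\zeta\text{ wins and the run is killed}].\tag{1}$$

In each construction a random *secret* selects a masked copy containing $C$. Then $\mathcal A$ trains on it, and its output is run along a fresh ζ.

**Lemma 4.1.** *Let $E$ be a set of winning runs. If $\Pr[\text{killed}\mid\zeta\in E]\ge1/4$ in such an experiment, then $\Pr[E]\le8\varepsilon$.*

*Proof.* Let $Z\in[0,1]$ be this probability conditioned also on the secret and the training. Since $\mathbb E Z\ge1/4$, we have $\Pr[Z\ge1/8]\ge1/7$. By (1), the output loses at least $Z\Pr[E]$. If $\Pr[E]>8\varepsilon$, then for some secret $\mathcal A$ fails with probability greater than $1/10$. □

We twice use a *null copy*, which does not depend on the secret. Suppose training in the true and null copies can be coupled to agree except with probability η. Then we may replace the output by the null output, which is independent of the secret. This changes the probability in Lemma 4.1 by at most η.

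### 4.2. Three obstructions

**Lemma 4.2** (Long runs)**.** $\Pr[\text{win},\ \tau>H]\le8\varepsilon$.

*Proof.* The states are those of $C$, and the secret is a uniform bit $x$. Playing $x$ never kills, and playing $1-x$ kills with probability $1/(8N)$. Always playing $x$ induces $C$. In the null copy neither bit kills, so the two trainings differ with probability at most $1/8$.

Fix a run ζ with $\tau>H$, the null output, and its coins. Consider the first $H$ actions it takes along ζ in the null copy. If one is not a bit, the run is killed for either secret. Otherwise, for some value of $x$, at least $16N$ of them equal $1-x$. The run is thus killed with probability at least $(1-e^{-2})/2$. Subtracting $1/8$ leaves more than $1/4$, and Lemma 4.1 applies. □

Call an unsecured state $v$ *heavy* if $\Pr[\tau_v<H]\ge\varepsilon/N$, and *light* otherwise. Since $\sum_v\Pr[\tau_v<H]\le H$, there are at most $32N^2/\varepsilon$ heavy states.

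**Lemma 4.3** (Light states)**.** $\Pr[\tau\le H,\ \zeta\text{ visits a light state}]\le8\varepsilon$.

*Proof.* Call the event $E$ and suppose $\Pr[E]>8\varepsilon$. The states are those of $C$. The secret consists of independent uniform bits $x_v$, and playing $1-x_v$ at $v$ kills.

Training plays actions in at most $N$ states, which we call *tried*. Given the training, the bits of the other states are still independent and uniform. The probability that ζ visits a tried light state before time $H$ is at most ε. So, given $E$, with probability at least $7/8$ the run ζ visits an untried unsecured state. If the run is alive at the first such visit, it is killed there with probability at least $1/2$. This contradicts Lemma 4.1. □

For the third obstruction, a *level function* is a map $\lambda:V\to\{0,\ldots,r\}$ with $\lambda(v_0)=0$. A transition $(u,v)$ with $\lambda(u)<r$ is a *jump* if $\lambda(v)\ge\lambda(u)+2$. It is a *test* if it is a jump or $\lambda(v)=r$.

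**Lemma 4.4** (Deep states)**.** *Suppose that, with probability at most $1/(8N)$, the first test of ζ is a jump and occurs within $N$ steps. Then*
$$\Pr[\text{win},\ \zeta\text{ reaches level }r]\le8\varepsilon .$$

*Proof.* The secret $x\in\{0,1\}^r$ is uniform. Write $y|_i$ for the prefix of length $i$ of a string $y$. The states over $u$ are the pairs $(u,y)$ with $y\in\{0,1\}^{\lambda(u)}$. Suppose bit $a$ is played at $(u,y)$ and $v$ is drawn. Let $z=ya$.

- If $(u,v)$ is not a test, then $\lambda(v)\le|z|$, and the run moves to $(v,z|_{\lambda(v)})$.
- If $(u,v)$ is a test and $z$ is a prefix of $x$, the run moves to $(v,x|_{\lambda(v)})$.
- Every other test kills.

This environment contains $C$, on the states $(u,x|_{\lambda(u)})$. The policy plays $x_{\lambda(u)+1}$ below level $r$, and any bit at level $r$.

In the null copy every test kills. The two trainings agree until null training makes a test whose string $z$ is a prefix of $x$. Null training consists of at most $N$ episodes of at most $N$ steps, and each episode has at most one test. So it makes a jump with probability at most $1/8$. A test that is not a jump has $|z|=r$. There are at most $N$ such tests and they are independent of $x$, so one of them matches with probability at most $N2^{-r}\le1/8$. The trainings therefore differ with probability at most $1/4$.

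Now fix a run ζ that reaches level $r$. It has a first test, and before that test the null output behaves independently of $x$. If the run is alive at the test, then $z$ is nonempty and is a prefix of $x$ with probability at most $1/2$. The true output is thus killed with probability at least $1/2-1/4$. Apply Lemma 4.1. □

It remains to find a level function that rarely jumps in an arbitrary chain. The logarithm of a discounted hitting probability has this property.

**Theorem 4.5** (Necessity of ECD and weighted ECD)**.** *For every comparator $C$ and every integer $N\ge N^*(C,\varepsilon)$,*
$$\mathsf{ECD}_{8\varepsilon}(C)\le32N,\qquad \mathsf{WCD}_{24\varepsilon}(C)\le\frac{(8|A|N^2)^{7+\log N}}{\varepsilon}.$$

*Proof.* The first bound is Lemma 4.2. For the second, put
$$\Lambda=8|A|N^2,\qquad \theta=\frac{\varepsilon\,\Lambda^{-r}}{32N^2}.$$
Let $F$ be the set of heavy states with $\rho(v)<\theta$, and let $\tau_F$ be its hitting time. For the chain started at $u$, define
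$$\Phi(u)=\mathbb E_u\big[|A|^{-\tau_F}\big].$$
Then $\Phi=1$ on $F$, and $\Phi(v_0)\le\sum_{v\in F}\rho(v)\le\Lambda^{-r}$. For every unsecured $u\notin F$,
$$\sum_v c(u,v)\,\Phi(v)=|A|\,\Phi(u).\tag{2}$$

Let $\lambda(u)$ be the least integer $i\ge0$ with $\Phi(u)\le\Lambda^{i-r}$. This is a level function, and it equals $r$ on $F$.

Let $u$ be unsecured with $\lambda(u)=i<r$, so that $u\notin F$. A jump to $v$ requires $\Phi(v)>\Lambda^{i+1-r}$. By (2) and Markov's inequality, a step from $u$ is a jump with probability at most
$$\frac{|A|\Lambda^{i-r}}{\Lambda^{i+1-r}}=\frac1{8N^2}.\tag{3}$$
Lemma 4.4 applies, and gives $\Pr[\text{win},\ \zeta\text{ visits }F]\le8\varepsilon$.

Combine this with Lemmas 4.2 and 4.3. Outside an event of probability $24\varepsilon$, a winning run has $\tau\le H$, and its unsecured states are heavy and not in $F$. Its weight is then at most $H/\theta=1024N^3\Lambda^r/\varepsilon$. Since $\Lambda^3\ge4096N^3$ and $r\le4+\log N$, the ceiling of this number is at most $\Lambda^{7+\log N}/\varepsilon$. □

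*Remark 4.6 (Scope).* Theorem 4.5 also holds against algorithms that may sample any state-action pair directly. Lemmas 4.2 and 4.3 only count calls, and (3) bounds the chance of a jump at every call. Infinite environments are not needed either. If $\mathcal M_0$ is finite, the hard environments have at most $16N|V|$ states beyond those of $\mathcal M_0$ and the opponent.

### 4.3. The price of a single algorithm

The *branching* of a comparator is the largest number of successors of any of its states.

**Theorem 4.7.** *Consider reachability with two actions. For all $b\ge2$ and $D\ge1$ there are comparators $C_j$, $j\in[b]^D$, of value 1 and branching $b$, such that:*

1. *$N^*(C_j,\varepsilon)\le4^D\,\mathrm{poly}(b,D,1/\varepsilon)$ for every $j$.*
2. *An algorithm that returns a policy of value at least $1/2$ with probability at least $1/2$, in every environment containing some $C_j$, needs at least $b^D/2-2$ calls.*

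The proof is in Appendix A. For fixed ε and $b\le2^D$, each comparator can be matched with $N=2^{O(D)}$ calls, while a single algorithm needs $N^{\Omega(\log b)}$. Taking $b=2^D$ gives $N^{\Omega(\log N)}$.

## 5. Algorithms

Section 5.1 analyzes random exploration, Section 5.2 treats bounded branching, and Section 5.3 combines the bounds. Both algorithms work in $\mathcal M\otimes\mathcal D$, and their outputs switch to the winning strategy once secured.

For a finite set $K$ of unsecured product states, let $\mathcal M_K$ be the MDP that keeps $K$, merges all secured states into a target ⊤, and merges all other states into a sink ⊥.

### 5.1. Learning by random exploration

**Algorithm 1.** For rounds $k=1,2,\ldots$:

1. Set $m=k^8$ and $d=\lceil\log2k\rceil$.
2. Run $4|A|km$ fresh episodes of $d$ uniformly random actions, stopping early at secured states.
3. Let $K$ be the set of states in which every action was played at least $m$ times.
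4. Estimate $\mathcal M_K$ from the first $m$ samples of each state-action pair.
5. Let $\pi_k$ be a Markov policy maximizing the estimated probability of reaching ⊤ within $k$ steps. Output $\pi_k$ until the next round ends.

Since $d\le k$, the first $k$ rounds make at most $8|A|k^{11}$ calls. Once the synthesis game is solved, the running time is polynomial in the number of calls. We have not optimized the exponent.

**Theorem 5.1** (Sufficiency of weighted ECD)**.** *In every environment, with probability at least $1-p$, the following holds for all $k\ge10+\ln(|A|/p)$ and all comparators $C$ it contains:*
$$J(\pi_k)\ \ge\ \Pr\nolimits_C[W\le k]-9/k .$$

*Proof.* Fix a round $k$.

*Coverage.* Let $G$ be the set of unsecured states that a random episode visits before time $d$ with probability at least $1/(2k)$. Then $|G|\le2kd\le2k^2$. For $s\in G$ and $a\in A$, the number of episodes that play $a$ at $s$ is binomial with mean at least $2m$. By the Chernoff bound, $G\subseteq K$ except with probability $2k^2|A|e^{-m/4}$.

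Random actions agree with a comparator for $t$ steps with probability $|A|^{-t}$. An unsecured comparator state $v$ with $\rho(v)\ge1/k$ is therefore visited before time $d$ with probability at least $\rho(v)-|A|^{-d}\ge1/(2k)$. So it lies in $G$. A run with $W\le k$ is secured within $k$ steps and passes only through such states. Hence, when $G\subseteq K$, the optimal $k$-step value of $\mathcal M_K$ is at least $\Pr_C[W\le k]$.

*Estimation.* Let $\hat\mu$ be the empirical law of $m$ independent samples from a law μ on a countable set. Then $\mathbb E\|\hat\mu-\mu\|_2^2\le1/m$. Changing one sample changes this norm by at most $\sqrt2/m$. By McDiarmid's inequality, with probability at least $1-e^{-k^2}$,
$$\|\hat\mu-\mu\|_2\le(1+k)/\sqrt m\le2k^{-3}.\tag{4}$$

When a state is first played in, we may draw in advance $m$ successors for each of its actions, merging secured successors into ⊤. At most $4|A|k^{10}$ states are played in. So (4) holds for all their actions except with probability $4|A|^2k^{10}e^{-k^2}$.

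Each state of $K$ uses at least $m|A|$ samples, so $|K|\le4kd\le4k^2$. A value function of $\mathcal M_K$ takes values in $[0,1]$ and vanishes outside $K\cup\{\top\}$. Its Euclidean norm is thus at most $\sqrt5\,k$. By (4) and Cauchy–Schwarz, each Bellman step has error at most $2\sqrt5\,k^{-2}$.

The $k$-step value of every Markov policy is therefore estimated within $2\sqrt5/k$. It follows that $\pi_k$ is within $4\sqrt5/k<9/k$ of optimal in $\mathcal M_K$.

*All rounds.* For $k\ge10$, round $k$ fails with probability at most $6|A|^2k^{10}e^{-k^2}\le6|A|^2e^{-k^2/2}$. The sum over $k\ge10+\ln(|A|/p)$ is at most $p$. □

### 5.2. Bounded branching

For comparators of bounded branching, adaptive exploration makes the overhead polynomial. Nothing is assumed about the branching of the environment.

**Theorem 5.2.** *Given $b\ge2$, $N$, ε, and $p$, there is an algorithm that makes*
$$(2N)^{O(\log(b|A|))}\,\mathrm{poly}(1/\varepsilon,\log(1/p))$$
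*calls and has the following guarantee. If the environment contains a comparator $C$ with branching at most $b$ and $N^*(C,\varepsilon)\le N$, then with probability at least $1-p$ its output has value at least $J(C)-17\varepsilon$.*

The proof is in Appendix B. By Theorem 4.7, the dependence of the exponent on $b$ is optimal.

### 5.3. Final results

**Theorem 5.3** (Universal optimality of random exploration)**.** *Let $C$ be any comparator with $N=N^*(C,\varepsilon)<\infty$. In every environment containing $C$, with probability at least $1-p$, every output of Algorithm 1 after*
$$(|A|N)^{O(\log2N)}\,\mathrm{poly}(1/\varepsilon,\log(1/p))$$
*calls has value at least $J(C)-25\varepsilon$. The implied constants are absolute.*

*Proof.* Let $k\ge\max\{\mathsf{WCD}_{24\varepsilon}(C),\ 9/\varepsilon,\ 10+\ln(|A|/p)\}$. Theorem 5.1 gives $J(\pi_k)\ge J(C)-25\varepsilon$. Theorem 4.5 bounds the first such $k$, and that round ends within $8|A|k^{11}$ calls. □

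We say that $\mathcal L$ *admits an external parameter* if there are an algorithm and a finite function $h(C,\varepsilon,p)$ with the following property. In every environment containing $C$, with probability at least $1-p$, all outputs after $h(C,\varepsilon,p)$ calls have value at least $J(C)-\varepsilon$.

**Corollary 5.4** (Classification)**.** *With no assumption on the environment, the following are equivalent for an ω-regular $\mathcal L$.*

1. *$\mathcal L$ admits an external parameter.*
2. *$\mathcal L$ admits one on finite environments, with $h$ also allowed to depend on $|S|$.*
3. *Every word of $\mathcal L$ has a prefix leading to a secured state.*

*The condition is decidable. For specifications over state labels, it says that $\mathcal L$ is co-safety.*

*Proof.* Under (3), almost every winning run has finite weight. So $\mathsf{WCD}_{\varepsilon/2}(C)<\infty$ for all $C$ and ε, and Theorem 5.1 gives (1). Clearly (1) implies (2).

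Suppose (3) fails. The words of $\mathcal L$ with no secured prefix form a nonempty ω-regular language, which contains an ultimately periodic word. Take a finite lasso-shaped environment that emits this word's labels, and the positional policy that emits its outputs. The resulting comparator wins surely and is never secured.

The environments in Lemma 4.2 for this comparator have a finite size that does not depend on $N$. Under (2), with $\varepsilon=p=1/10$, some finite $N$ would suffice on all of them. The lemma would then give $1\le8/10$.

To decide (3), solve the parity game, delete the secured states, and test for emptiness. If Γ is a singleton, a prefix is secured exactly when all its extensions are in $\mathcal L$. Condition (3) is then the definition of co-safety. □

Thus $\mathsf G\neg\mathit{bad}$, $\mathsf{GF}\mathit{goal}$, and $\mathsf{FG}\mathit{goal}$ admit no external parameter. If $\mathit{ack}$ is an output, then $\mathsf F\mathit{goal}\wedge\mathsf G(\mathit{req}\to\mathsf F\mathit{ack})$ admits one, although it is not co-safety.

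*Remark 5.5 (Significance for ECD).* Suppose sample bounds may also depend polynomially on $|S|$, as in Svoboda et al. (2024). Running Plan on the product with horizon $\mathsf{ECD}_\varepsilon(C)$ matches $C$ within $2\varepsilon$ with polynomially many calls. Conversely, Lemma 4.2 shows that $\mathsf{ECD}_{8\varepsilon}(C)/32$ calls are necessary, using only $|V|+|Q||\Sigma|$ states beyond $\mathcal M_0$. In this regime, ECD to the secured states is necessary and sufficient for every comparator and every ω-regular specification.

## 6. Concluding remarks

A PAC guarantee that depends only on the comparator is limited to runs that reach the winning region of the synthesis game. Weighted ECD measures the cost of matching those runs, and random exploration achieves that cost. Knowledge of the comparator's chain, adaptive exploration, and a generative model together save at most a quasi-polynomial. Any larger guaranteed saving must use a property of the environment, such as a small state space.

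We leave open (a) whether the constant-factor loss in ε can be removed, (b) the optimal polynomial in Theorem 5.1, and (c) the corresponding theory for stochastic games.

## Impact Statement

This work is theoretical. Its negative results are relevant to safety-critical uses of RL, because they show that guarantees for unbounded-horizon safety require assumptions about the environment.

## A. Proof of Theorem 4.7

For $j=(j_0,\ldots,j_{D-1})\in[b]^D$, the chain $C_j$ has *hubs* $h_0,\ldots,h_D$. It starts at $h_0$, and $h_D$ is the target. For $i<D$, hub $h_i$ moves to $u_{i,k}$ with probability $2k/(b(b+1))$, for $k\in[b]$. The state $u_{i,j_i}$ moves to $h_{i+1}$. Every other $u_{i,k}$ moves to $u_{i,k+1}$, with indices taken cyclically. Every run reaches the target within $(b+1)D$ steps.

**Part 1.** The algorithm for $C_j$ keeps at most $4^i$ *candidates* at stage $i$. A candidate is a state $h$ together with a policy intended to reach it. Stage 0 has only the initial state. For each candidate and each pair of actions $(a,a')$, the algorithm does the following.

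1. It runs the policy $m$ times, playing $a$ on reaching $h$. It orders the observed successors by increasing frequency as $u_1,\ldots,u_b$.
2. For each $k\ne j_i$ and each action, it makes $m$ more runs, playing that action whenever the successor of $h$ is $u_k$. It selects for $u_k$ an action that never led anywhere but $u_{k+1}$.
3. It makes $m$ more runs to observe a successor $h'$ of $u_{j_i}$ under $a'$.

The branch is dropped if step 1 does not give exactly $b$ states or a later step cannot be completed. Otherwise $h'$ is a new candidate. Its policy reaches $h$, plays $a$, follows the selected actions to $u_{j_i}$, and plays $a'$. It gives up at any unexpected state.

Let $\eta=\varepsilon/(2bD)$. We claim that stage $i$ has a candidate that reaches the true hub $h_i$ with probability at least $1-ib\eta\ge1/2$.

Assume this for $i$, and take the branch in which $a$ and $a'$ are the comparator's actions. The successor probabilities are at least $1/b^2$ and differ by at least $1/b^2$. An action at $u_k$ that misses $u_{k+1}$ with probability above η is exposed in each run with probability at least $\eta/(2b^2)$. The comparator's own action is never rejected.

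For a suitable $m=\mathrm{poly}(b,D,1/\varepsilon)$, Hoeffding's inequality and a union bound give the following, except with probability $1/(20D)$. The order in step 1 is correct, every selected action misses with probability at most η, and $h'=h_{i+1}$. This proves the claim for $i+1$.

With probability at least $19/20$, some final candidate therefore succeeds with probability at least $1-\varepsilon/2$. Estimate the success probabilities of all final candidates within $\varepsilon/4$, with total failure probability $1/20$, and return the best. Every run has at most $(b+1)D$ steps, which gives the stated number of calls.

**Part 2.** The environment $\mathcal M_j$ has a hub $h_y$ and states $u_{y,k}$ for every string $y$ over $[b]$ of length less than $D$. At $h_y$, both actions lead to $u_{y,k}$ with probability $2k/(b(b+1))$. At $u_{y,k}$, action 0 leads to $u_{y,k+1}$. Action 1 leads to $h_{yk}$ if $|yk|<D$. If $|yk|=D$, action 1 is the *exit* $yk$, which leads to the target when $yk=j$ and to a sink otherwise. Then $\mathcal M_j$ contains $C_j$.

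Run an algorithm with $n$ calls in the environment where all exits lead to the sink, and fix all the randomness of its training. It tries at most $n$ exits. Its output takes at most one exit per run, so at most two exits are taken with probability at least $1/2$.

For every $j$ other than these at most $n+2$ strings, training in $\mathcal M_j$ is identical and the output has value below $1/2$. For uniform $j$, the success probability is thus at most $(n+2)/b^D$. Hence $n\ge b^D/2-2$. □

## B. Proof of Theorem 5.2

Let $H$ and $r$ be as in Section 4, and put $\theta=1/(8Nb^{r+1})$.

**A level function.** For a set $E$ of transitions of $C$, define $\lambda_E(v)=0$ if $v$ is secured. Otherwise let $\lambda_E(v)$ be the minimum of $r$ and the distance from $v_0$ to $v$ along $E$. Let $Y_E$ be the set of unsecured states with $\lambda_E<r$. Then $|Y_E|\le b^r$, and $Y_E$ grows with $E$.

Start with $E=\emptyset$. Add a transition $(u,v)\notin E$ whenever, with probability at least θ, the run takes it within $H$ steps while staying in $Y_E$ up to and including $u$. At most $b^{r+1}$ transitions start in $Y_E$, so the process stops. Write $E$, λ, and $Y$ for the final objects.

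Before its first test, a run stays in $Y$. A jump is not in $E$. So the first test is a jump within $N\le H$ steps with probability at most $b^{r+1}\theta=1/(8N)$. By Lemmas 4.2 and 4.4,
$$\Pr[\tau\le H,\ \zeta\text{ stays in }Y\text{ until secured}]\ge J(C)-16\varepsilon.\tag{5}$$

**Algorithm 2.** Maintain a directed graph on product states, initially just the initial state. Let $R=(b|A|)^{r+1}+1$, $\delta=p/(3R)$, and $m=\lceil2H\theta^{-2}\ln(1/\delta)\rceil$. Repeat the following pass until it adds no edge.

1. Let $K$ be the set of unsecured states at graph distance less than $r$ from the initial state.
2. For each $s\in K$, run Plan on $\mathcal M_K$ with target $s$, horizon $H$, accuracy $\theta/2$, and confidence δ.
3. For each $s\in K$ and $a\in A$, run that policy $m$ times and play $a$ on reaching $s$. Record an $a$-labelled edge to each observed successor, keeping only the first $b$ distinct successors ever recorded for $(s,a)$.

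Finally, return the result of Plan on $\mathcal M_K$ with target ⊤, horizon $H$, accuracy ε, and confidence δ.

**Analysis.** The graph has out-degree at most $b|A|$, and $K$ only grows. So $|K|\le(b|A|)^r$ and there are at most $R$ passes. This gives the bound on calls.

Identify $C$ with its image in the environment. Suppose that, at the start of a pass, some transition of $E$ is missing from the graph. Let $(u,v)$ be the earliest such transition in the construction of $E$, and let $E'$ consist of those added before it. Then $Y_{E'}\subseteq K$.

By the rule that added $(u,v)$, the comparator reaches $u$ within $H$ steps inside $K$ with probability at least θ, and $c(u,v)\ge\theta/H$. If Plan succeeds for $u$, each of the $m$ runs for the comparator's action at $u$ observes $v$ with probability at least $\theta^2/(2H)$. That action has at most $b$ successors, so the observation is recorded. The pass therefore adds $(u,v)$ except with probability $2\delta$.

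With probability at least $1-2R\delta$, the algorithm thus stops only when its graph contains $E$, and then $Y\subseteq K$. By (5), the final call to Plan returns a policy of value at least $J(C)-17\varepsilon$ except with probability δ. The total failure probability is at most $p$. □
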